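# Is the tomography of a typical state difficult when the measurements are imposed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner receives the results of $T$ two-outcome measurements, which it did not choose, on copies of a state of rank $r$ in dimension $d=2^n$. The state has about $rd$ parameters. For general measurements, however, the known polynomial-time guarantees that are logarithmic in $T$ are of order $d^2$. We go below $d^2$ for a random state independent of the measurements, in time polynomial in $d$ and $T$.

For every schedule known in advance and performed in random Pauli frames, we obtain an expected cumulative squared forecasting error $O(n^Crd\log T)$. This includes every deterministic sequence of Pauli observables. The same order holds for the logarithmic regret if the visibility is bounded away from one, or if the observables are traceless and $T\le e^{d/C}$. Without random frames, for a random pure state, arbitrary measurements and $T\le d^b$, we obtain an in-sample squared error $d^{2-1/(400b)}$ with high probability when $d$ is large.

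**Keywords:** Machine Learning; Quantum Tomography; Regret; Photon Polarization; Low-Rank Matrices

## 1. Introduction: learning from imposed measurements

A problem can be difficult to learn because the data say too little, or because what they say is too expensive to extract. Jacquet [1] asked whether quantum tomography is difficult in the first sense. He studied one polarized photon measured along an arbitrary sequence of angles, with a regret attached to the individual source. His regret is the sum of a term that he bounds by $O(\sqrt T)$ and the logarithm of a Shtarkov sum [2]. When the source belongs to the model the first term is never positive, so this regret is in fact at most logarithmic. The difficulty that remains in [1] is computational: the likelihood has local maxima, and groups of photons are expected to make matters worse.

For $n$ photons the dimension is $d=2^n$. Convex methods avoid local maxima by working with all density matrices. Their regret is of order $\sqrt{nT}$ for Lipschitz losses [3] and $d^2\log T$ for the logarithmic loss [4,5], which is optimal against all mixed states [6]. For a state of rank $r$, rank-constrained least squares has prediction error of order $rd$, up to logarithms, for every design [7]. No efficient way to compute it is known. Low-degree lower bounds for planted quadratic systems [8] suggest that $d^2$ is a real barrier when the measurements may depend on the state.

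Efficient guarantees of order $rd$ rely on a good design, such as uniformly random Pauli observables [9,10], random elements of a 2-design [11], or matrix entries along a strong expander [12]. We move the randomness to the state, as Chandrasekaran, Meka and Stavropoulos [13] did for sparse regression with a random support.

The first contribution (Theorem 1) concerns arbitrary two-outcome schedules, known in advance, when each photon passes through a random Pauli wave plate before each measurement, as in randomized compiling [14]. For a random state of rank $r$, a polynomial-time forecaster has expected cumulative squared error $O(n^Crd\log T)$. Its regret has the same order under either of the two conditions stated in the abstract. The schedule may be arbitrarily ill-conditioned and need not identify the state. For Pauli observables the plates only change signs and can be omitted. As $T\to\infty$, regret $rd\log T$ cannot be improved in order for a schedule that cycles through all Pauli observables [15].

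The second contribution (Theorem 2) needs no plates. For a random pure state, arbitrary two-outcome measurements and any fixed polynomial horizon, the in-sample squared error can be made polynomially smaller than $d^2$. The saving in the exponent is small and decreases with the horizon. We do not obtain a near-linear bound in this generality.

Three ideas are borrowed. A spectral start followed by a local search under an incoherence constraint comes from matrix completion [16]. The greedy packing of bases comes from graph connectivity [17]. Adding noise to control adaptivity comes from adaptive data analysis [18].

## 2. Expressing the regret

A feature $x_t$ is a Hermitian $d\times d$ matrix with $\|x_t\|\le1$. Its label $y_t\in\{-1,1\}$ is obtained on a fresh copy of the state $\rho$ and has mean $\theta_t=\operatorname{Tr}(\rho x_t)$. This defines the source distribution $P_S$ of the labels. A learner outputs numbers $\hat\theta_t$, and its error is
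$$\Delta=\sum_{t\le T}(\hat\theta_t-\theta_t)^2 .$$

A *batch* learner may use all the data. A *sequential* learner computes $\hat\theta_t$ before it sees $y_t$. Its forecasts define a distribution $P_L$ that is already normalized, so the regret of [1] becomes $R=D_{KL}(P_S\|P_L)$. Comparing the Kullback-Leibler and $\chi^2$ divergences gives
$$R\le \mathbb E\sum_t\frac{(\hat\theta_t-\theta_t)^2}{1-\hat\theta_t^2}.\tag{1}$$

A *random state of rank $r\le d$* is $\rho=\Psi\Psi^*/\|\Psi\|_F^2$, where $\Psi$ is a $d\times r$ complex Gaussian matrix. For $r=1$ it is a Haar-random pure state. Since $R\ge0$, a bound on its average also bounds the regret of most individual sources.

We identify $\Psi$ with a standard Gaussian vector $\psi\in\mathbb R^D$, where $D=2dr$. Left multiplication by $x$ becomes a real symmetric matrix, still written $x$, and
$$\operatorname{Tr}(\rho x)=\psi^\top x\psi/\|\psi\|^2.$$
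The norm $\|\psi\|$ is independent of $\rho$. The learner can draw it itself, so we treat it as known.

Running times count real arithmetic operations, with eigendecompositions and semidefinite programs as polynomial-time primitives. The letters $C,c$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, and $\partial u$ is the Jacobian of a function $u$ of $\psi$.

We use three standard inequalities. In them, $g,g'$ are fresh independent standard Gaussian vectors.

**(P)** [19] For a polynomial map $f$ into a normed space, $\|f(\psi)-\mathbb Ef\|_q\le\frac\pi2\|\partial f(\psi)g\|_q$.

**(K)** [20] Let $Q(u,w)_{ab}=\sum_{c,e}Q_{abce}u_cw_e$, with all index ranges at most $D^2$. A *flattening* is a matrix obtained by dividing the four indices into row and column indices. Let $[Q]$ be the largest norm of a flattening with $a$ among the rows and $b$ among the columns. Then $\|Q(g,g')\|_q\le Cq[Q]$ for $q\ge2\log D$.

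**(B)** [21] A *noise of level $\sigma$* is a sum $\xi$ of independent centered vectors, each of norm at most $\sigma$, whose covariances add up to at most $\sigma^2I$. Let $L_i$ be matrices of size at most $D^2$ with $\sum L_iL_i^\top\preceq I$ and $\sum L_i^\top L_i\preceq I$. For $k\ge\log D$, we have $\|\sum\xi_iL_i\|\le Ck\sigma$ with probability at least $1-e^{-k}$.

## 3. Quantum learning in random Pauli frames

Fix Hermitian matrices $O_1,\dots,O_T$ of norm at most one, known to the learner. The feature at time $t$ is $x_t=F_tO_tF_t$. The frames $F_t$ are independent uniform $n$-photon Pauli matrices, and $F_t$ is revealed at time $t$. The theorem needs four lemmas about a fixed set of Pauli observables.

**Lemma 1.** *Let $u(\psi)\in\mathbb R^D$ be a centered polynomial map, and let $Q,q$ be as in (K). Then*
$$\|Q(u,u)-\mathbb EQ(u,u)\|_q\le Cq[Q]\,\|\partial u\|_{2q}^2 .$$

**Proof.** By (P) it suffices to bound $Q(\partial u\,g,u)$ and its mirror image. Given $\psi$, the vector $\partial u\,g$ has smaller covariance than $\|\partial u\|g$. Jensen's and Hölder's inequalities give
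$$\|Q(\partial u\,g,u)\|_q\le\|\partial u\|_{2q}\|Q(g,u)\|_{2q}.$$
Now fix $g$ and apply (P) and the same comparison to the centered map $u$. This gives $\|Q(g,u)\|_{2q}\le\frac\pi2\|\partial u\|_{2q}\|Q(g,g')\|_{2q}$. Conclude with (K). □

Let $S$ be a set of $m\ge D$ Pauli matrices other than $I$, acting on $\mathbb R^D$. Put $G_P=P/\sqrt m$, $\kappa=\sqrt{D/m}$ and $\eta=\sqrt\kappa$. Define
$$\mathcal A(X)=(\operatorname{Tr}G_PX)_{P\in S},\qquad \Phi(X)=\sum_{P\in S}G_PXG_P,\qquad J(u)w=\mathcal A(uw^\top).$$
Then $\|\mathcal A^*z\|_F=\kappa\|z\|$ and $J(u)^\top J(w)=\Phi(uw^\top)$. The map $\Phi$ fixes $I$ and contracts the operator norm. We measure incoherence by the norm $|u|_S=\|J(u)\|$, which satisfies $\|u\|/\sqrt D\le|u|_S\le\|u\|$.

The map $\Phi$ is self-adjoint and commutes with transposition. Take a Frobenius-orthonormal eigenbasis $M_j$ of symmetric and antisymmetric matrices, with eigenvalues $\lambda_j$ and $M_0=I/\sqrt D$. Let $\mathcal J=\{j:|\lambda_j|\ge\eta\}$. Let $U(u)$ be the matrix with columns $M_ju$, $j\in\mathcal J$, and let $\Lambda=\operatorname{diag}(\lambda_j)_{j\in\mathcal J}$. Let $\Lambda'$ be $\Lambda$ with the signs reversed at the antisymmetric $M_j$. Finally put
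$$U=U(\psi),\qquad B=\tfrac12\mathcal A^*\mathcal A(\psi\psi^\top).$$

**Lemma 2.** *Let $q\ge2\log D$. Then $\|B-U\Lambda U^\top\|_q\le Cq\eta$. If $u(\psi)$ is a centered polynomial map with covariance $\tau^2I$, then*
$$\|U(u)^\top U(u)-\tau^2I\|_q+\|\Phi(uu^\top)-\tau^2I-U(u)\Lambda'U(u)^\top\|_q\le Cq\eta\|\partial u\|_{2q}^2 .$$
*In particular,*
$$\big\||u|_S\big\|_{2q}^2\le2\tau^2+Cq\eta\|\partial u\|_{2q}^2.\tag{2}$$

**Proof.** Consider the form
$$\mathcal T(a,b,c,e)=\sum_P(a^\top G_Pb)(c^\top G_Pe)=\sum_j\lambda_j(a^\top M_jc)(b^\top M_je).$$
Its flattening $ab|ce$ has norm $\kappa^2$. Its flattenings $ac|be$ and $ae|bc$ are both $\Phi$. If $(f_i)$ is the standard basis, then
$$\sum_j\lambda_j^2\|M_j^\top a\|^2=\|\mathcal T(a,\cdot,\cdot,\cdot)\|_F^2=\sum_i\|\mathcal A^*\mathcal A(af_i^\top)\|_F^2=\kappa^2\|a\|^2 .$$
So the flattenings of one index against three have norm $\kappa$, and
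$$\sum_{j\in\mathcal J}M_jM_j^\top=\sum_{j\in\mathcal J}M_j^\top M_j\preceq\eta^2I.\tag{3}$$

Let $\mathcal T_1$ be the eigen-expansion of $\mathcal T$ restricted to $\mathcal J$, and let $\mathcal T_2$ be $\mathcal T_1$ with $c,e$ exchanged. The one-against-three flattenings of $\mathcal T_1$ have norm at most $\kappa$. Its flattenings $ab|ce$ and $ae|bc$ have the form $\sum_{\mathcal J}\pm\lambda_jM_j\otimes M_j$. By (3) and Cauchy-Schwarz they have norm at most $\eta^2$. Hence every flattening of $\mathcal T-\mathcal T_1-\mathcal T_2$ has norm at most $3\eta$. So does every flattening of $\mathcal T-\mathcal T_2$ other than $ac|be$.

Now
$$(\mathcal T-\mathcal T_1-\mathcal T_2)(a,b,\psi,\psi)=2a^\top(B-U\Lambda U^\top)b,$$
$$(\mathcal T-\mathcal T_2)(a,u,c,u)=a^\top\big(\Phi(uu^\top)-U(u)\Lambda'U(u)^\top\big)c .$$
Lemma 1 bounds the fluctuations of both matrices. For the means, $\mathbb EB=0$ and $\mathbb E\Phi(uu^\top)=\tau^2I$. By (3) the other two means have norms at most $\eta^2$ and $\tau^2\eta^2$. Poincaré's inequality gives $\tau\le\|\partial u\|_2$.

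Finally, $U(u)^\top U(u)$ has mean $\tau^2I$ and coefficients $(M_i^\top M_j)_{ce}$. For a unit-norm combination $M$ of the $M_i$, (3) gives $\sum_{j\in\mathcal J}\|M^\top M_j\|_F^2\le\eta^2$. For families of vectors with $\sum\|a_i\|^2=\sum\|b_j\|^2=1$, Cauchy-Schwarz and (3) bound both $|\sum\langle M_ia_i,M_jb_j\rangle|$ and $|\sum\langle M_ib_j,M_ja_i\rangle|$ by $\eta^2$. So the four relevant flattenings have norm at most $\eta$, and Lemma 1 applies. □

From now on $C_0$ is a sufficiently large absolute constant, and
$$h=2n+2,\qquad k=\lceil C_0h\log D\rceil,\qquad\epsilon=k^{-2}.$$
We also fix a set $S^+\supseteq S$ of nonidentity Pauli matrices, and write $|u|=\max(|u|_S,|u|_{S^+})$. Let $H=(I+B)/2$. The next lemma shows that power iteration moves $\psi$ very little in the incoherence norm, although $H$ depends on $\psi$.

**Lemma 3.** *Suppose $\kappa\le k^{-C_0}$. With probability at least $1-Cke^{-k}$ the following hold:*

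- *the matrices $U^\top U-I$, $B-U\Lambda U^\top$ and $\Phi(\psi\psi^\top)-I-U\Lambda'U^\top$ have norm at most $\epsilon$;*
- *$D/2\le\|\psi\|^2\le2D$ and $|\psi|\le2$;*
- *$|H^i\psi-\psi|\le\epsilon$ for all $i\le k$.*

**Proof.** The first two items follow from Lemma 2 with $u=\psi$, applied to $S$ and $S^+$, and Markov's inequality. Note that $\|\psi\|^2/D$ is an entry of $U^\top U$.

Put $w_i=H^i\psi$ and $e_i=w_i-\psi$. These maps are odd, hence centered. Let $V$ belong to the group generated by left Pauli multiplications and right unitary multiplications of $\Psi$. Then $V^\top G_PV=\pm G_P$, so $e_i(V\psi)=Ve_i(\psi)$. This group acts irreducibly on $\mathbb R^D$, so $e_i$ has a scalar covariance $\tau_i^2I$.

Let $\beta=\max(1,\|H\|)^k\max(1,|\psi|_S)$ and $p=8k^2$. Lemma 2 gives $\|\max(1,\|H\|)\|_{2kp}\le1+Ck^3\eta$, and therefore $\|\beta\|_p\le3$.

We have $\psi=\sqrt D\,Uf_0$, where $f_0$ is the coordinate vector of $M_0$. Thus
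$$(B-I)\psi=\sqrt D\,\big[(B-U\Lambda U^\top)U+U\Lambda(U^\top U-I)\big]f_0 .$$
Since $e_i=\frac12\sum_{j<i}H^j(B-I)\psi$, Lemma 2 and Hölder's inequality give $\tau_i\le Ck^2\eta$.

Differentiating $w_{i+1}=Hw_i$ gives $\partial w_{i+1}=H\,\partial w_i+\frac12J(w_i)^\top J(\psi)$. Hence
$$\|\partial w_i\|\le\beta\Big(1+\sum_{j<i}|w_j|_S\Big).$$
Put $q_i=p/(k+i)$, so that $1/q_i=1/q_{i-1}+1/p$ and $4k\le q_i\le8k$. Assume that $\||e_j|\|_{q_j}\le1$ for all $j<i$. Hölder's inequality gives $\|\partial e_i\|_{q_i}\le10k$. Then (2), for $S$ and for $S^+$, gives
$$\big\||e_i|\big\|_{q_i}^2\le Ck^3\eta\le1 .$$
This closes the induction, and Markov's inequality gives the third item. □

The Pauli group with phases, taken modulo $\pm1$, is the vector space $\mathbb F_2^{2n+1}$. We regard Pauli matrices as points of this space. An affinely independent set has at most $h$ points.

**Lemma 4.** *Let $S$ be a disjoint union of affine bases of an affine subspace that contains $S^+$. Suppose $\kappa,\sigma\le k^{-C_0}$. We are given*
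$$z^{(i)}=\mathcal A(\psi\psi^\top)+\xi^{(i)},\qquad0\le i\le k,$$
*where, given any $\psi$ with $\|\psi\|^2\le2D$, the $\xi^{(i)}$ are independent noises of level $\sigma$. In time polynomial in $D$ and $\log(1/\sigma)$ one can compute $\hat\psi$ such that, with probability at least $1-e^{-k/2}$, we have $\|\psi\|^2\ge D/2$ and*
$$\frac1{|S^+|}\sum_{P\in S^+}(\hat\psi^\top P\hat\psi-\psi^\top P\psi)^2\le k^4\sigma^2D .$$

**Proof.** We work on the event of Lemma 3 and use (B) at most $Ck^2$ times. Note that $\epsilon$ is much smaller than $1/h$.

*Symmetries.* Conjugation by Pauli matrices is a representation of $\mathbb F_2^{2n+1}$, so each $\lambda_j$ is the average of a character over $S$. A character that is not constant on the affine subspace takes both signs on each basis. Hence either $\lambda_j=\pm1$ or $|\lambda_j|\le1-1/h$.

The eigenspace $\mathcal C_0$ of $\Phi$ for $1$ consists of the matrices that commute with all of $S$. The eigenspace for $-1$ consists of those that anticommute with all of $S$. Let $\mathcal C$ be their sum. Both $\mathcal C_0$ and $\mathcal C$ are algebras closed under transposition. Each $P\in S^+$ is, up to sign, a product of an odd number of elements of $S$. Therefore
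$$PM=\Phi(M)P\quad\text{and}\quad|Mu|\le\|M\|\,|u|\qquad(M\in\mathcal C,\ P\in S^+).\tag{4}$$
Let $\mathfrak g=\{M\in\mathcal C:\Phi(M)=-M^\top\}$. By (4), the forms $u^\top Pu$, $P\in S^+$, are preserved by the orthogonal elements of $\mathcal C_0$ and by $e^M$ for $M\in\mathfrak g$.

The orthogonal projections $\Pi_0$ and $\Pi$ onto $\mathcal C_0$ and $\mathcal C$ are conditional expectations. They contract the operator norm and are bimodule maps over their ranges. The projection $\Pi_{\mathfrak g}X=\frac12(\Pi X-\Phi\Pi X^\top)$ is also a contraction. We have
$$\|\Pi(uw^\top)\|\le|u|\,|w|,\qquad\|\Pi(\psi\psi^\top)-I\|\le\epsilon.\tag{5}$$
The first bound follows from $\Pi=\Phi\Pi\Phi$. For the second, Lemma 3 gives $\|M\psi\|^2=(1\pm\epsilon)\|M\|_F^2$ on $\mathcal C$, and we apply this to the spectral projections of $\Pi(\psi\psi^\top)$.

*Noisy power iteration.* The learner forms $H_i=\frac12I+\frac14\mathcal A^*z^{(i)}$ and $\Omega=H_k\cdots H_1$. By (B), $\|H_i-H\|\le\epsilon$. For $\tilde w_i=H_i\cdots H_1\psi$ we have
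$$\tilde w_i-H^i\psi=\tfrac14\sum_{j\le i}K_{ij}\xi^{(j)},\qquad K_{ij}=H^{i-j}J(\tilde w_{j-1})^\top .$$
Given $\psi$, the matrix $K_{ij}$ is independent of $\xi^{(j)}$. Its norm is at most $6$ if $|\tilde w_{j-1}|\le3$.

For a fixed $K$, the two variance matrices in (B) for the map $\xi\mapsto J(K\xi)$ are $\Phi(KK^\top)$ and the form $z\mapsto\|(\mathcal A^*z)K\|_F^2$. Both have norm at most $\|K\|^2$, and the same holds for $S^+$. Induction on $i$ gives $|\tilde w_i-H^i\psi|\le Ck^2\sigma\le\epsilon$. Thus $|\Omega\psi-\psi|\le2\epsilon$.

Let $s_0=\dim\mathcal C_0$. By Lemma 3, $H$ has $s_0$ eigenvalues within $C\epsilon$ of $1$, and the others have modulus at most $1-1/(2h)+C\epsilon$. For any vector $w$, let $a_i,b_i$ be the norms of the components of $H_i\cdots H_1w$ in these two spectral subspaces. Then
$$a_{i+1}\ge a_i-C\epsilon(a_i+b_i),\qquad b_{i+1}\le\big(1-\tfrac1{2h}\big)b_i+C\epsilon(a_i+b_i).$$
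Once $a_i>b_i$, this inequality persists. Starting from $b_0=0$ shows that $\Omega$ has $s_0$ singular values at least $1/2$. On the subspace where $a_k=0$ we must have $a_i\le b_i$ throughout, so $\|\Omega w\|\le e^{-k/(4h)}\|w\|$. The remaining singular values are therefore at most $D^{-2}$.

Let $E$ be the span of the top $s_0$ left singular vectors of $\Omega$, and let $\psi_0$ be the projection of $\Omega\psi$ on $E$. Since $D\ge\kappa^{-2}$, we get $|\psi_0-\psi|\le3\epsilon$. By (5), $\Gamma=\Pi_0(\psi_0\psi_0^\top)$ is within $C\epsilon$ of $I$, so $M\mapsto M\psi_0$ is injective on $\mathcal C_0$. The matrix $\Omega\Omega^\top$ commutes with $\mathcal C_0$. Hence $E=\mathcal C_0\psi_0$.

The learner draws a Gaussian vector $w\in E$ and sets $\phi=\Pi_0(ww^\top)^{-1/2}w$. Almost surely $w=M\psi_0$ with $M$ invertible. Then $\phi=V\Gamma^{-1/2}\psi_0$, where $V=(M\Gamma M^\top)^{-1/2}M\Gamma^{1/2}$ is an orthogonal element of $\mathcal C_0$. By (4),
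$$|\phi-V\psi|\le C\epsilon .$$

*Removing the symmetries.* By (5), $\Gamma_1=\Pi(V\psi\phi^\top)$ and $\Gamma_2=\Pi(\phi\phi^\top)$ are within $C\epsilon$ of $I$. For $M\in\mathfrak g$ with $\|M\|\le1$, the matrix $M-\Pi_{\mathfrak g}(e^M\Gamma_1-\Gamma_2)$ has norm at most $C(\epsilon+\|M\|^2)$. By Brouwer's theorem this map has a fixed point $M$ of norm $O(\epsilon)$. Then $u^*=e^MV\psi-\phi$ is orthogonal to $\mathfrak g\phi$ and satisfies $|u^*|\le C\epsilon$. The vectors $\phi+u^*$ and $\psi$ give the same values to all forms in $S^+$.

The matrix $I+\Lambda'$ has $\dim\mathfrak g$ zero diagonal entries, and the others are at least $1/h$. By Lemma 3 and the bound on $|\phi-V\psi|$, at most $\dim\mathfrak g$ singular values of $J(\phi)$ lie below $1/(2\sqrt h)$. Its kernel contains $\mathfrak g\phi$, which has dimension $\dim\mathfrak g$ because $\Gamma_2$ is invertible. Thus
$$\|2J(\phi)u\|\ge\|u\|/\sqrt h\qquad(u\perp\mathfrak g\phi).$$

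*Refinement.* The convex set $\mathcal K=\{u\perp\mathfrak g\phi:|u|\le1/(4\sqrt h)\}$ contains $u^*$. Starting from $u_0=0$, solve the semidefinite programs
$$u_{i+1}=\arg\min_{u\in\mathcal K}\big\|z^{(0)}-\mathcal A(\phi\phi^\top+u_iu_i^\top)-2J(\phi)u\big\|.$$
Let $\xi'$ be the projection of $\xi^{(0)}$ on the range of $J(\phi)$. Since $\phi$ does not use $z^{(0)}$, (B) gives $\|\xi'\|\le Ck\sigma\sqrt D$. Projection on a convex set is nonexpansive, so
$$\frac{\|u_{i+1}-u^*\|}{\sqrt h}\le\|\xi'\|+\|J(u_i+u^*)(u_i-u^*)\|\le\|\xi'\|+\frac{\|u_i-u^*\|}{2\sqrt h}.$$
After $O(\log(1/\sigma))$ steps, $\|u_i-u^*\|\le Ck\sigma\sqrt{hD}$. Output $\hat\psi=\phi+u_i$. The mean square in the statement is at most $|2\phi+u_i+u^*|^2\|u_i-u^*\|^2\le k^4\sigma^2D$. □

**Theorem 1.** *There is a randomized sequential learner, running in time polynomial in $d$ and $T$, with the following property. Let $T\ge2$, and let any schedule $O_1,\dots,O_T$, known in advance, be measured in random Pauli frames on an independent random state of known rank $r$. Then*
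$$\mathbb E\Delta\le Cn^C\,rd\log T .$$
*If $\|O_t\|\le v<1$ for all $t$, clipped forecasts give $\mathbb ER\le Cn^Crd\log T/(1-v^2)$. If all $O_t$ are traceless and $T\le e^{d/C}$, they give $\mathbb ER\le Cn^Crd\log T$.*

**Proof.** Expand $x_t=\sum_Pc_{tP}P$ in the Pauli basis, and put $\mu_P=\operatorname{Tr}\rho P$. The weights $w_{tP}=c_{tP}^2$ do not depend on the frame, and $\sum_Pw_{tP}\le1$. Averaging over the frame gives
$$\mathbb E\,c_{tP}c_{tP'}=w_{tP}\mathbf 1_{P=P'},\qquad\mathbb E[y_tc_{tP}\mid\rho]=w_{tP}\mu_P.\tag{6}$$
We forecast $\hat\theta_t=\sum_Pc_{tP}\hat\mu_{tP}$, where $\hat\mu_{tI}=1$ and the other $\hat\mu_{tP}$ depend only on the past. Then
$$\mathbb E\Delta=\sum_t\sum_{P\ne I}w_{tP}\,\mathbb E(\hat\mu_{tP}-\mu_P)^2 .$$

The *empirical mean* of $P$ over a set of times is $\sum y_tc_{tP}/\sum w_{tP}$. Suppose each $P$ in some set has weight at least $\nu\ge4$ on those times. By (6), given $\rho$, the errors of their empirical means form a noise of level $\nu^{-1/2}$. We also use $\mathbb E\mu_P^2\le2/D$.

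*Levels.* Say that $P$ is at level $j$ at time $t$ if $2^j\le\sum_{t'<t}w_{t'P}<2^{j+1}$. Its total weight while at level $j$ is at most $2^{j+1}$. Until $P$ reaches a level with $2^j\ge k^3$, we forecast $0$ for it. This costs at most $Ck^3d^2/D$ in total.

Split the times into $k+1$ groups so that, whenever $P$ reaches such a level $j$, each group already carries weight at least $\nu=2^j/(2k+2)$ for $P$. A uniformly random split violates a given requirement with probability at most $\exp(-2^j/(8k+8))$. These probabilities add up to less than one. So a valid split exists, and the method of conditional expectations finds it.

It remains to bound the cost of each of the $O(\log T)$ levels by $k^{O(1)}D$, because $k=O(n^2)$.

*Packing bases.* Fix $j$ and take the Pauli matrices in the order in which they reach level $j$, breaking ties in a fixed way. Maintain sets $\mathcal B_1,\mathcal B_2,\dots$, initially empty. Insert each $P$ into the first $\mathcal B_i$ whose affine hull does not contain it. Each set has at most $h$ elements. At every moment their hulls satisfy $A_1\supseteq A_2\supseteq\cdots$. This construction depends only on the schedule.

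Suppose $P$ goes into $\mathcal B_i$ with $2^a\le i<2^{a+1}$, and put $l=\lfloor(2^a-1)/(h+1)\rfloor$. Let $\bar\mu_P$ be its empirical mean when it reaches the level.

If $l<Dk^{2C_0}$, forecast $\bar\mu_P$ throughout the level. This costs at most $2$ for each such $P$, and there are at most $Ch^2Dk^{2C_0}$ of them.

Otherwise consider the hulls $A_l,A_{2l},\dots,A_{(h+1)l}$ at the moment of insertion. They all contain $P$, and they have only $h$ possible dimensions. Take the first $p\le h$ with $A_{pl}=A_{(p+1)l}$, and call this hull $A$. Then
$$S=\mathcal B_{pl+1}\cup\dots\cup\mathcal B_{(p+1)l}$$
is a disjoint union of affine bases of $A$, and $m=|S|\ge l$. Assign $P$ to the *batch* $(a,p,A)$.

For fixed $(a,p)$ the hull can only grow with time, so there are at most $Ch^3$ batches. The batch determines $S$, since every insertion changes the hull of the set that receives it. Let $S^+$ be the union of $S$ and the whole batch. Then $S^+\subseteq A$ and $|S^+|\le h2^{a+1}\le Ch^2m$.

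*Cost of a batch.* Put $\sigma=2D/\sqrt{m\nu}$. If $\sigma>k^{-C_0}$, forecast $0$. The cost is at most
$$2^{j+2}|S^+|/D\le Ckh^2m\nu/D\le Ckh^2k^{2C_0}D .$$

Otherwise, when the first member of the batch arrives, form the empirical means of $S$ in each group of past times. Multiplied by $\|\psi\|^2/\sqrt m$, they satisfy the assumptions of Lemma 4. When that lemma succeeds, the numbers $\tilde\mu_P=\hat\psi^\top P\hat\psi/\|\psi\|^2$ satisfy
$$2^{j+1}\sum_{P\in S^+}(\tilde\mu_P-\mu_P)^2\le Ch^2k^5D .$$

We forecast the point nearest to $\tilde\mu_P$ in the interval $\bar\mu_P\pm Ck2^{-j/2}$. By (B), all these intervals contain their $\mu_P$ except with probability $d^2e^{-k}$. In that case moving to the interval does not increase the error. In all cases the error of a forecast has $L^4$ norm at most $Ck2^{-j/2}$. By Cauchy-Schwarz the failure events contribute at most $Cd^2k^2(e^{-k/2}+d^2e^{-k})^{1/2}\le1$. This proves the bound on $\mathbb E\Delta$.

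*Regret.* If $\|O_t\|\le v$, clip the forecasts to $[-v,v]$ and use (1). If the $O_t$ are traceless, clip to $[-\frac12,\frac12]$. Concentration on the sphere gives $\Pr(|\theta_t|>\frac12)\le Ce^{-cd}$, and such a round costs at most $\log4$. Hence $\mathbb ER\le\frac43\mathbb E\Delta+CTe^{-cd}$. □

**Remark:** if $O_t$ is a Pauli matrix, then $x_t=\pm O_t$. The learner can draw the frames itself and change the signs of the labels. So the theorem covers every deterministic sequence of Pauli observables.

## 4. Incremental learning with arbitrary measurements

We now allow arbitrary fixed features and take $r=1$. The learner builds a subspace $\mathcal E$ of the data space that nearly contains the signal, and then projects the data on it. The choice of $\mathcal E$ depends on the state, which could destroy the randomness that the method needs. We therefore let each round see the data only through added Gaussian noise.

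Fix an integer $b\ge1$, assume that $D$ is large in terms of $b$, and put
$$K=2b,\qquad\alpha=\sqrt D,\qquad s=D^{1/(300b)},\qquad\sigma^2=D^{19/20}.$$

**Lemma 5.** *Let $a(x,x')=(x^\top A_tx')_t$, where the $A_t$ are symmetric and $\sum A_t^2\preceq D^bI$. Let $u,v\in\mathbb R^D$ and $\zeta_1,\dots,\zeta_K$ be independent standard Gaussian vectors. From the vectors $a(u,v)+\sigma\zeta_j$ one can compute in polynomial time a subspace $\mathcal E$, of dimension at most $N=CKD^2\log D/s$, such that*
$$\operatorname{dist}(a(u,v),\mathcal E)^2\le4D^2/s$$
*with probability at least $1-CKe^{-D^{1/8}}$.*

**Proof.** The algorithm maintains $\mathcal E$, a subspace $W\subseteq\mathbb R^D$ with $a(W,\mathbb R^D)\subseteq\mathcal E$, and a positive definite matrix $Y$. It starts with $\mathcal E=0$, $W=0$ and $Y=I$.

Round $j$ uses the map $\bar a=\sqrt{\omega_j}\,\pi_{\mathcal E^\perp}a$, where $\omega_j=\alpha^{j-K}/\sigma^2$ and $\pi$ denotes orthogonal projection. It makes one *query*
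$$z=\bar a(u,v)+\zeta,$$
with $\zeta$ standard Gaussian. The query can be simulated from the $j$-th input because $\omega_j\sigma^2\le1$. The algorithm sees its input only through these queries.

Given $u$, every query is linear in $v$ with Gaussian noise. So the law of $v$, given $u$ and the past queries, is exactly Gaussian. Call its precision matrix $\Theta_v$, and define $\Theta_u$ symmetrically. With $L=2s^{3j}$ after round $j$, we maintain
$$\operatorname{dist}_Y(u,W)^2,\ \operatorname{dist}_Y(v,W)^2\le LD,\qquad\Theta_u,\Theta_v\preceq LY.\tag{7}$$
Here $\operatorname{dist}_Y$ refers to the norm $\|Y^{1/2}\cdot\|$. Initially (7) fails with probability at most $2e^{-cD}$. Throughout, $s^3L^2\le4D^{1/20}$.

At the start of a round, change coordinates so that $Y=I$. Write $\bar a(x,x')=(x^\top G_tx')_t$ and $Q=\sum G_t^2$. We also maintain $Q\preceq\alpha I$, which holds in the first round by the choice of $K$.

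*Preparation.* Put $Y'=I+Q$ and $\mathcal L(z)=Y'^{-1/2}\sum z_tG_t$. The squared Hilbert-Schmidt norm of $\mathcal L$ is $\operatorname{Tr}Y'^{-1}Q\le D$. Add to $\mathcal E$ the $\lceil D^2/s^2\rceil$ leading singular directions of $\mathcal L$. Update $\bar a$, $G_t$, $Q$ and $\mathcal L$ while keeping $Y'$. With $\kappa=s/\sqrt D$ we now have
$$\|\mathcal L(z)\|_F\le\kappa\|z\|,\qquad\|\bar a(x,x')\|\le\kappa\|Y'^{1/2}x\|\,\|x'\|.\tag{8}$$

Let $H=Y'^{-1/2}(I+Q)Y'^{-1/2}\preceq I$, and let $V_0$ be its spectral subspace below $1/2$. If $\dim V_0>D/s$, repeat the preparation with the new $Q$. Each repetition lowers $\log\det(I+Q)$ by at least $(D/s)\log2$. So there are at most $Cs\log D$ repetitions, and they add at most $CD^2\log D/s$ dimensions to $\mathcal E$.

*The query.* Now make the query. Let $e$ be the component of $u$ orthogonal to $W$, so that $\bar a(u,\cdot)=\bar a(e,\cdot)$. By (8), the query adds to $\Theta_v$ the form
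$$x\mapsto\|\bar a(x,e)\|^2\le s^2L\,x^\top Y'x .$$
The new $\Theta_v$ is thus at most $s^3LY'$, and the same holds for $\Theta_u$.

Let $Z=\mathcal L(\bar a(u,v))$. By (7) and (8), $\|Z\|_F\le s^2L\sqrt{2\alpha}\le\sqrt{D/s}$. The Gaussian matrix $\mathcal L(\zeta)$ has row variance at most $1$ and, by (8), column variance at most $\kappa^2D=s^2$. Its expected norm is therefore at most $Cs\sqrt{\log D}$ [21]. Its norm is $\kappa$-Lipschitz in $\zeta$, so it is at most $\lambda=Cs\sqrt{\log D}$ except with probability $e^{-D}$.

Let $V_1$ be the span of the $\lfloor D/s\rfloor$ leading left singular vectors of $\mathcal L(z)=Z+\mathcal L(\zeta)$. By Weyl's inequality the other singular values are at most $\lambda+1$. Hence
$$\|\pi_{V_1^\perp}Z\|\le3\lambda.\tag{9}$$

*Why $V_1$ captures $u$.* Condition on $u$ and the earlier queries. When $\Theta_v\preceq LI$ we can write $v=v'+g/\sqrt L$, with $g$ standard Gaussian and independent of $v'$. Except with probability $e^{-cD}$ we have $\|g\|\le2\sqrt D$, and then (7) implies $\operatorname{dist}(v',W)\le3\sqrt{LD}$.

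Fix any $v'$ that satisfies this last bound. We have
$$\sqrt L\,Zg-Y'^{-1/2}Qe=\sqrt L\,\mathcal L(\bar a(e,v'))g+Y'^{-1/2}\sum_tG_t(gg^\top-I)G_te .$$
By (8), the first term on the right has $L^2$ norm at most $Cs^2L^{3/2}\sqrt\alpha$. The second has squared $L^2$ norm at most
$$2\sum_i\|\mathcal L(\bar a(e,f_i))\|_F^2\le2\kappa^2e^\top Qe\le2s^2L\alpha .$$
The right side is therefore a polynomial of degree two in $g$ with $L^2$ norm at most $CD^{3/10}$. By Gaussian hypercontractivity its $L^q$ norm is at most $q$ times larger. So its norm is at most $\sqrt D$ except with probability $e^{-D^{1/8}}$.

Combine this with (9) and $\|Y'^{-1/2}e\|\le\sqrt{LD}$. The vector $HY'^{1/2}e=Y'^{-1/2}(I+Q)e$ lies within $C\lambda\sqrt{LD}$ of $V_1$. Hence $Y'^{1/2}e$ lies within twice that distance of $V_0+H^{-1}V_1$. The same argument applies to $v$, with the same subspaces.

*Update.* Replace $W$ by $W+Y'^{-1/2}(V_0+H^{-1}V_1)$ and $Y$ by $Y'$. Add $a(W,\mathbb R^D)$ to $\mathcal E$, which costs at most $2D^2/s$ new dimensions. Since $C\lambda^2\le s^3$, the invariant (7) holds with $s^3L$ in place of $L$. Moreover
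$$\sum_t(Y'^{-1/2}G_tY'^{-1/2})^2\preceq Y'^{-1/2}QY'^{-1/2}\preceq I .$$
So $Q\preceq\alpha I$ holds again after $\omega_j$ is multiplied by $\alpha$.

After round $K$, (7) and (8) give $\operatorname{dist}(a(u,v),\mathcal E)^2\le\sigma^2\kappa^2L^2D^2\le4D^2/s$. □

**Theorem 2.** *For every integer $b\ge1$ there is a randomized polynomial-time batch learner with the following property. Let $d$ be large in terms of $b$, and let $x_1,\dots,x_T$ be any fixed features with $T\le d^b$. For a Haar-random pure state,*
$$\Delta\le d^{\,2-1/(400b)}$$
*with probability at least $1-\exp(-d^{1/9})$ over the state, the labels and the learner's coins.*

**Proof.** We may restrict attention to $D/2\le\|\psi\|^2\le2D$. The learner draws a standard Gaussian vector $\phi$. Then $u=(\psi+\phi)/\sqrt2$ and $v=(\psi-\phi)/\sqrt2$ are independent standard Gaussian vectors. With $A_t=x_t/D$, the learner computes
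$$w=\Big(\frac{\|\psi\|^2y_t-\phi^\top x_t\phi}{2D}\Big)_t=a(u,v)+\xi .$$
We project $w$ on the linear span of the values of $a$, whose dimension is at most $D^2$.

Given $(\psi,\phi)$, Hoeffding's lemma gives $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2}$ for all $z$. Integrating over a Gaussian $z$ shows that, for any fixed projection $\pi$ and $0\le\tau<1$,
$$\mathbb Ee^{\tau\|\pi\xi\|^2/2}\le(1-\tau)^{-\operatorname{rank}(\pi)/2}.\tag{10}$$

Run Lemma 5 on the vectors $w+\sigma\zeta_j$. Compare this with the ideal run, in which $\xi$ is omitted from the input. An event of ideal probability $\delta$ has actual probability at most $\sqrt{(1+\chi^2)\delta}$, where $\chi^2$ is the divergence between the two laws. We use this twice.

First consider the laws of the input given $(\psi,\phi)$. If $\xi'$ is an independent copy of $\xi$, then
$$1+\chi^2=\mathbb Ee^{K\langle\xi,\xi'\rangle/\sigma^2}\le\mathbb Ee^{K^2\|\xi\|^2/(2\sigma^4)}\le e^{K^2D^{1/10}} .$$
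So the conclusion of Lemma 5 fails in the actual run with probability at most $e^{-D^{1/8}/3}$.

Next consider the joint laws of $\xi$ and the input. Here
$$1+\chi^2=\mathbb Ee^{K\|\xi\|^2/\sigma^2}\le e^{2KD^{21/20}} .$$
In the ideal run $\mathcal E$ is independent of $\xi$ given $(\psi,\phi)$, so (10) gives $\Pr(\|\pi_{\mathcal E}\xi\|^2>6N)\le e^{-N}$. In the actual run this probability is at most $e^{-N/3}$.

Outside these events, $\|\pi_{\mathcal E}w-a(u,v)\|^2\le6N+4D^2/s$. The learner outputs
$$\hat\theta_t=\big(2D(\pi_{\mathcal E}w)_t+\phi^\top x_t\phi\big)/\|\psi\|^2 .$$
Then $\Delta\le16(6N+4D^2/s)$, which is at most $d^{2-1/(400b)}$ for large $d$. □

## 5. Conclusion

For a random low-rank state, every two-outcome schedule known in advance and performed in random Pauli frames can be forecast in polynomial time. The expected squared error is of order $rd\log T$, up to a power of the number of photons. Without random frames, the in-sample error for a random pure state can still be made polynomially smaller than $d^2$ at every fixed polynomial horizon. Whether a near-linear bound holds for all schedules without random frames remains open.
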